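# The Critical Run Length of Data-Driven Black-Box Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A steady-state simulator is often driven by an input distribution built from $s$ observations: the empirical distribution, a bootstrap resample, or a draw from a Dirichlet process posterior. We determine how long such a simulation can be trusted when the simulator is only known to mix, in $\tau$ steps, under the true input distribution. The critical run length is $(1+o(1))\,s\log s/\tau$ for empirical and bootstrap inputs, and $s^{2\tau/(2\tau-1)+o(1)}$ for Dirichlet process inputs. Below it, the mean output of every such simulator is linear in the input distribution up to an error of order $1/s$ and the usual initialization bias. No continuity or regeneration structure is needed. Above it, one fixed simulator with steady-state cost 0 reports cost 1. For geometrically ergodic simulators computed by a finite arithmetic program, the limit on the run length disappears and the expansion is uniform in the decision. These results give Bernstein–von Mises theorems, bootstrap validity and optimization guarantees for steady-state black-box objectives.

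## 1. Introduction

We consider the optimization of a simulator that evolves by

$$Z_t=\varphi(x,Z_{t-1},U_t),\qquad Z_0=z_0. \tag{1}$$

Here $x\in\mathcal X$ is the decision, $Z_t$ is the state, and the inputs $U_t$ are independent with distribution $P^c$. If $\mu_x$ is the stationary distribution and $c$ is the cost per step, the problem is

$$\min_{x\in\mathcal X}\ f(x)\triangleq\int c(x,z)\,\mu_x(dz). \tag{2}$$

The distribution $P^c$ is known only through an i.i.d. sample $D_s=(u_1,\dots,u_s)$.

*EXAMPLE 1 (Inventory control).* The state is the inventory level and the input is the demand. With reorder level $x_1$ and order-up-to level $x_2$, the next state is $z-u$ if $z\ge x_1$ and $x_2-u$ otherwise. The cost is piecewise linear and includes a fixed ordering charge.

*EXAMPLE 2 (Threshold control).* The state in $\mathbb R^k$ follows $Z_t=AZ_{t-1}+b(x,Z_{t-1})+U_t$, where $\|A\|<1$ and $U_t$ has a positive continuous density. The control $b$ switches among finitely many fixed values at linear thresholds set by $x$. The dynamics are discontinuous, and for invertible $A$ the chain has no accessible atom.

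### 1.1. Motivation

Wang et al. (2020) proposed DaBNO, which averages the black-box objective over a Dirichlet process posterior for $P^c$. Their asymptotic theory treats objectives $\mathrm E_{u\sim P}[h(x,u)]$. These are linear in $P$, so the posterior average is a sample average plus a prior term of order $1/s$.

Their two practical examples, however, are steady-state simulations. A run consumes a long sequence of inputs, and its mean is nonlinear in $P$. They note the difficulty of verifying a Taylor expansion on the space of distributions, which is the tool that such objectives call for.

The obstacle is that a long run reuses the data. Repetitions begin after about $\sqrt s$ steps, and after about $s\log s$ steps every observation has been used. The state then depends on the very sample from which the next input will be drawn. Also, a resampled distribution is singular with respect to a continuous $P^c$, so perturbation bounds in total variation say nothing. We ask whether ergodicity of the true system is nevertheless enough, and for how long a run.

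### 1.2. Literature Review

Resampling of simulation inputs was developed by Barton and Schruben (2001). Lam and Qian (2022) estimate the resulting input variance under smoothness conditions on the performance measure. Xie et al. (2021) use Dirichlet process mixtures and prove consistency of credible intervals. Wu et al. (2018) give the asymptotics of Bayesian risk optimization for parametric inputs. Steady-state limit theorems with nonparametric inputs are known for particular queues (Pitts 1994, Conti 1999).

The closest work is Fan and Glynn (2026). They derive the efficient influence function of a steady-state mean for the recursion (1). They show that the infinite-horizon plug-in estimator can be inconsistent, because the empirical distribution is discrete or has bounded support. They also prove central limit theorems for it, for chains with an accessible atom or with continuity properties, under Lyapunov conditions that control both the true and the empirical dynamics.

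Our results need neither an atom nor continuity, and they assume stability only under $P^c$. They locate the run length at which failure becomes possible. They also cover the posterior, the bootstrap and optimization over $x$. Fan and Glynn treat non-equilibrium measures and variance estimation, which we do not, and we do not claim that our hypotheses contain theirs.

Several ideas in our proofs come from elsewhere. Lemma 1 is a second-order form of the perturbation formula of Schweitzer (1968), written with Poisson's equation (Glynn and Meyn 1996). Exploiting letters that occur only once is familiar from random walks with randomly chosen generators (Hildebrand 2005). Our counterexample was suggested by the theorem of Puder and Parzanchevski (2015) that only primitive words preserve the uniform measure on all finite groups, although we do not use that theorem. Bounding the complexity of a simulator with its random inputs held fixed is the viewpoint of Ng and Jordan (2000).

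### 1.3. Our Contributions

1. We prove a ***linear expansion for arbitrary ergodic simulators***, with a remainder of the optimal order $1/s$, up to an explicit run length (Theorem 1).

2. We prove that this ***critical run length is sharp*** for uniformly ergodic simulators (Theorem 2). It is polynomially longer for the Dirichlet process than for the empirical distribution. Between the two lengths, DaBNO is efficient for every simulator in the class, whereas the empirical approach can choose the wrong decision with probability tending to one.

3. We prove that ***finite programs have no critical run length*** (Theorem 3). The expansion then holds simultaneously for all decisions and all run lengths, including infinity.

Section 2 gives the formulation and the expansion. Section 3 shows sharpness, and Section 4 treats finite programs. Section 5 draws the consequences for inference and optimization, and Section 6 concludes. All proofs are in the appendix.

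## 2. Objective function for steady-state DaBNO and its asymptotics

### 2.1. The objective function

The decision, state and input spaces are standard Borel, and $\varphi$ and $c$ are measurable. We write $Pg=\int g\,dP$. A run of length $n$ has output

$$Y_n(x)=\frac1n\sum_{t=0}^{n-1}c(x,Z_t).$$

Let $f_n(x,P)$ be its mean when the inputs are i.i.d. from $P$, and let $f_\infty=\limsup_n f_n$. We consider three input models.

* **(E)** $P$ is the empirical distribution $\hat P$ of $D_s$.
* **(B)** $P$ is the empirical distribution of a bootstrap resample of size $s$.
* **(D)** $P$ is drawn from the posterior under the prior $DP(\alpha,P^0)$, with $\alpha>0$ and $P^0$ fixed.

In each model,

$$P=\sum_{j=1}^s w_j\delta_{u_j}+w_0P', \tag{3}$$

where $w$, $P'$ and $D_s$ are independent. In (E) and (B), $w_0=0$. In (D), $w\sim\mathrm{Dirichlet}(\alpha,1,\dots,1)$ and $P'\sim DP(\alpha,P^0)$.

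The data-driven objective is

$$g_n(x)=\mathrm E[f_n(x,P)\mid D_s].$$

This is the plug-in objective in (E) and the DaBNO objective in (D). Unconditional expectations and the norms $\|\cdot\|_p$ are taken over the data, $P$ and the run.

### 2.2. Asymptotic properties of the objective function

Let $K_Pg(z)=\int g(\varphi(x,z,u))P(du)$ and $K=K_{P^c}$. We often suppress $x$.

**Assumption 1 (Geometric ergodicity).** There are functions $V(z)\ge1$ and $M(u)\ge1$, constants $\lambda,r\in(0,1)$ and $C_0\ge1$, and $K$-invariant distributions $\mu_x$ such that the following hold for all $x$, with $W=\sqrt V$.

(i) $KV\le\lambda V+C_0$, and $V(\varphi(x,z,u))\le M(u)V(z)$ for all $z,u$. Also $P^cM^2<\infty$ and, in (D), $P^0M^2<\infty$.

(ii) $|c|\le C_0W$, and $|K^tg-\mu_xg|\le C_0r^tW$ for all $t\ge0$ and all $|g|\le W$.

**Assumption 2 (Mixing in $\tau$ steps).** The cost is bounded, and there are an integer $\tau\ge1$ and a constant $\rho\in(0,1)$ such that

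$$\sup_{x,z,z'}\ \sup_A\,|K^\tau(z,A)-K^\tau(z',A)|\le\rho .$$

Assumption 2 is uniform ergodicity under $P^c$. It implies Assumption 1 with $V\equiv M\equiv1$.

Define

$$Gg=\sum_{t\ge0}(K^tg-\mu_xg),\qquad h=Gc,\qquad \psi_x(u)=\int h(\varphi(x,z,u))\,\mu_x(dz).$$

Then $P^c\psi_x=\mu_xKh=0$. Let $\sigma^2(x)=P^c\psi_x^2$. The function $\psi_x$ is the influence function of Fan and Glynn (2026).

**Lemma 1.** *Suppose Assumption 1 holds and $PM<\infty$. Put $\Delta=K_P-K$, $H=h+G\Delta h$ and $R=\Delta G\Delta h$. Then*

$$c=f(x)+P\psi_x+(I-K_P)H+R .$$

At a fixed state, $R$ is a degenerate quadratic statistic and has order $1/s$. The difficulty is to show that it is still this small at the state $Z_t$, which depends on the data.

What decides this is the supply of observations that a run uses exactly once. In a run of length $n$, the fraction of steps that use such an observation is of order

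$$\theta(n)=e^{-n/s}\ \text{ in (E) and (B)},\qquad \theta(n)=(1+n/s)^{-2}\ \text{ in (D)}.$$

So $\Lambda(n)=n\,\theta(n)^\tau$ measures how often $\tau$ such steps occur in a row. The function $\Lambda$ is unimodal and decreases to zero on $[s,\infty)$. For large $s$, define $s<n_s^-<n_s^+$ by

$$\Lambda(n_s^-)=(\log s)^2,\qquad \Lambda(n_s^+)=1/\log s .$$

Solving these equations gives

$$n_s^\pm=\frac s\tau\big(\log s+O(\log\log s)\big)\ \text{ in (E) and (B)},\qquad n_s^\pm=s^{\frac{2\tau}{2\tau-1}}(\log s)^{O(1)}\ \text{ in (D)}. \tag{4}$$

From now on $s$ is sufficiently large. Constants do not depend on $s$, $n$ or $x$.

**Theorem 1.** *Consider any of the three input models.*

*(i) Suppose Assumption 2 holds. For every $1\le p<\infty$, every $x$ and every $n\le n_s^-$,*

$$\|f_n(x,P)-f(x)-P\psi_x\|_p\le C_p\Big(\frac1s+\frac1n\Big),\qquad \|Y_n(x)-f(x)-P\psi_x\|_p\le C_p\Big(\frac1s+\frac1{\sqrt n}\Big).$$

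*(ii) Suppose Assumption 1 holds with bounded $M$. There is $\kappa>0$ such that both bounds hold with $p=1$ for every $x$ and every $n\le\kappa s$.*

**Remark 1.** The order $1/s$ cannot be improved. Let the inputs be bounded, real and nonconstant, let the state be the last two inputs, and let $c$ be their product. The steady-state remainder is then the square of the error in the input mean.

## 3. Sharpness of the critical run length

**Theorem 2.** *For every $\tau\ge1$ there are a simulator and a distribution $P^c$, neither depending on $s$, such that:*

*(i) $K^\tau(z,\cdot)=\mu$ for every $z$, the cost takes values in $\{0,1\}$, and $f=0$;*

*(ii) in each of the three input models, $\Pr(c(Z_t)=1)\ge1-C/\log s$ for all $t\ge n_s^+$.*

*In (D), any $\alpha>0$ is allowed. The base distribution is $P^0=P^c$ if $\tau\ge2$, and a suitable fixed distribution if $\tau=1$.*

Thus $f_n(x,P)$ and $g_n(x)$ are at least $1-n_s^+/n-o_p(1)$. Consistency is lost at $n=(1+\varepsilon)n_s^+$. For (E) and (B), Theorems 1 and 2 therefore determine the critical run length including its constant $1/\tau$.

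**Remark 2.** Add a second decision whose cost is always $1/2$. Once $n\ge3s\log s/\tau$, the plug-in objective prefers this inferior decision with probability tending to one. DaBNO chooses correctly for run lengths up to $s^{2\tau/(2\tau-1)-\varepsilon}$. The reason is that a posterior draw gives some observations very small weights. These observations keep supplying unused randomness long after uniform resampling has exhausted the sample.

## 4. Simulators with a finite description

The simulator of Theorem 2 has an infinite-dimensional state and is built to detect reuse. The next theorem shows that ordinary simulators cannot do this.

**Assumption 3 (Finite description).** The decision, state and input spaces are subsets of Euclidean spaces, and one of the following holds.

(a) Each of $\varphi$, $c$ and $V$ is computed by a program with a bounded number of steps. A step is one of $+,-,\times,/,\exp$, or a branch on a comparison of real numbers.

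(b) The decision and state spaces are bounded, $V\equiv M\equiv1$, and $\varphi$ and $c$ are Lipschitz in $(x,z)$ uniformly in $u$. The Lipschitz constant may exceed one.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, and consider any of the three input models. There are a random variable $\Gamma\ge0$ with $\mathrm E\Gamma\le C$ and an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-C/\sqrt s$ such that, on $\mathcal E$,*

$$|f_n(x,P)-f(x)-P\psi_x|\le\Gamma\Big(\frac1s+\frac1n\Big)\qquad\text{for all }x\in\mathcal X\text{ and all }1\le n\le\infty .$$

*The class $\{\psi_x\}$ is $P^c$-Donsker, and $\mathrm E\sup_x|\hat P\psi_x|\le C/\sqrt s$. One can take $\Pr(\mathcal E)=1$ if*

$$V(\varphi(x,z,u))\le M(u)\qquad\text{for all }x,z,u. \tag{5}$$

The resampled chain need not be irreducible or have a unique stationary distribution.

**Remark 3.** Suppose $\mathcal X$ is bounded and $P^c$ and $P^0$ have finite fourth moments. Take $V=1+|z|^2$ and $M=C(1+|u|^2)$.

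In Example 1, restrict the state to lie below the largest order-up-to level, and let the demand have unbounded support. Then (5) holds. A large demand forces an order from every state, so $K^2$ contracts total variation, and Assumption 1 follows. Theorem 3 thus applies to the inventory model of Wang et al. (2020), with their exponential or lognormal-mixture demands.

In Example 2, the drift condition holds and compact sets are small, uniformly in $x$. Harris' theorem (Hairer and Mattingly 2011) then gives Assumption 1 for piecewise linear costs.

## 5. Convergence analysis for inference and optimization

We write $\leadsto$ for convergence in distribution and $\Phi$ for the standard normal distribution function.

**Corollary 1.** *Fix $x$ and let $n/\sqrt s\to\infty$. Assume the hypotheses of Theorem 3, or those of Theorem 1 together with its bound on $n$ for the input model in use.*

*(i) (Asymptotic normality) In (E), $\sqrt s\,(f_n(x,\hat P)-f(x))\leadsto N(0,\sigma^2(x))$.*

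*(ii) (Bootstrap validity and Bernstein–von Mises) In (B) and (D), the conditional distribution of $\sqrt s\,(f_n(x,P)-f(x)-\hat P\psi_x)$ given $D_s$ converges weakly to $N(0,\sigma^2(x))$ in probability.*

*(iii) (Coverage) In (B) and (D), if $\sigma(x)>0$ and $0<\gamma<1$, the conditional $\gamma$-quantile of $f_n(x,P)$ equals*

$$f(x)+\hat P\psi_x+\Phi^{-1}(\gamma)\,\sigma(x)/\sqrt s+o_p(s^{-1/2}).$$

*It exceeds $f(x)$ with probability tending to $\gamma$.*

*If $n$ is finite and $n/s\to\infty$, then (ii) and (iii) also hold with $Y_n(x)$ in place of $f_n(x,P)$.*

By (4), the range $s\ll n\le n_s^-$ is not empty. A single run of such a length per resample gives asymptotically exact percentile intervals for every uniformly ergodic black box with $\sigma(x)>0$.

**Corollary 2.** *Consider any of the three input models.*

*(i) (Arbitrary simulators) Suppose Assumption 2 holds and $s^{1/2+\varepsilon}\le n\le n_s^-$ for some $\varepsilon>0$. Let $\mathcal X_s\subset\mathcal X$ be a deterministic set of size at most polynomial in $s$, and let $x_s$ minimize $g_n$ on it. Then*

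$$\mathrm E\max_{x\in\mathcal X_s}|g_n(x)-f(x)-\hat P\psi_x|=o(s^{-1/2}),\qquad \mathrm Ef(x_s)-\min_{\mathcal X_s}f\le C\sqrt{\frac{\log(2|\mathcal X_s|)}s}.$$

*(ii) (Finite descriptions) Suppose Assumptions 1 and 3 and condition (5) hold, and $n/\sqrt s\to\infty$, where $n=\infty$ is allowed. Let $x_s$ be measurable and minimize $g_n$ on $\mathcal X$ to within $1/s$. Then $\sqrt s\,(g_n-f)$ converges weakly in $\ell^\infty(\mathcal X)$ to a centered Gaussian process with covariance $P^c(\psi_x\psi_{x'})$. Moreover, $\mathrm Ef(x_s)-\inf f\le C/\sqrt s$.*

*(iii) (Optimal solution and value) In (ii), suppose $\inf_{\|x-x^*\|>\varepsilon}f(x)>f(x^*)$ for every $\varepsilon>0$, and $x\mapsto\psi_x$ is continuous at $x^*$ in $L^2(P^c)$. Then $x_s\to_p x^*$ and*

$$\sqrt s\,(g_n(x_s)-f(x^*))\leadsto N(0,\sigma^2(x^*)).$$

**Remark 4.** The variance $\sigma^2(x)$ is the nonparametric efficiency bound, as Fan and Glynn (2026) show under their conditions. Under Assumption 1 this follows from Lemma 1. Take $dP=(1+\varepsilon a)\,dP^c$ with $a$ bounded and centered. The drift condition persists for small $\varepsilon$, and $|R|\le C\varepsilon^2W$. Hence $f_\infty(x,P)=f(x)+\varepsilon P^c(a\psi_x)+O(\varepsilon^2)$, so $\psi_x$ is the efficient influence function.

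## 6. Conclusion

Uniform ergodicity of the true system justifies nonparametric input modeling for an arbitrary simulator up to the run length (4), and in general no further. For finite programs, geometric ergodicity with a one-step growth bound justifies it at every run length.

We have not treated subgeometric ergodicity or several separately sampled input streams. We also do not know whether the order $s$ in Theorem 1(ii) is sharp. For (E) and (B), Theorem 2 shows that it is within a logarithmic factor of the best possible.

---

# Proofs of Statements

The letters $C$ and $\eta$ denote large and small positive constants that may change from line to line. Each $w_j$ is deterministic, a scaled binomial or a beta variable, and $\|w_j\|_k\le C_k/s$ for all $j\ge0$ and $k\ge1$. Hence, with $\omega^2=\sum_{j\ge1}w_j^2$,

$$\|\omega^2\|_k\le C_k/s,\qquad \|\max_jw_j\|_k\le C_ks^{-1+1/k}. \tag{EC.1}$$

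## EC.1. Decomposition of the simulation output

**Proof of Lemma 1.** Use the norm $\|g\|_W=\sup|g|/W$. By Assumption 1, $G$ is a bounded operator, $(I-K)Gg=g-\mu_xg$, and $\Delta$ has norm at most $C(PM)^{1/2}$. Since $I-K_P=(I-K)-\Delta$,

$$(I-K_P)H=(c-f-\Delta h)+(\Delta h-\mu_x\Delta h-R).$$

Finally, $\mu_x\Delta h=P\psi_x-P^c\psi_x=P\psi_x$. ∎

The same bounds give $|H|\le C(PM)^{1/2}W$ and $|\psi_x|\le C\sqrt M$. Summing Lemma 1 along the run gives

$$Y_n-f-P\psi_x=\frac1n\sum_{t=0}^{n-1}R(Z_t)+\frac{H(Z_0)-H(Z_n)}n+\frac1n\sum_{t=1}^n\big(H(Z_t)-K_PH(Z_{t-1})\big). \tag{EC.2}$$

Given $(D_s,P)$, the last sum is a martingale and $Y_n$ has mean $f_n(x,P)$.

Call a function of one or two inputs *centered* if its $P^c$-integral in each argument is zero. For a function $q(u,v)$, put

$$\tilde q(u,v)=\iint q\ d(\delta_u-P^c)\,d(\delta_v-P^c),$$

which is centered. By linearity,

$$R(z)=\iint\tilde q_z\,dP\,dP,\qquad q_z(u,v)=\big(G[h(\varphi(\cdot,v))]\big)(\varphi(z,u)), \tag{EC.3}$$

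and $|\tilde q_z(u,v)|\le CW(z)\sqrt{M(u)M(v)}$.

## EC.2. Proof of the expansion (Theorem 1)

We realize the run as follows. Given $(w,P')$, draw i.i.d. *labels* $I_t\in\{0,\dots,s\}$ from $w$, and independently draw i.i.d. $U'_t$ from $P'$. Put $U_t=u_{I_t}$ if $I_t\ge1$, and $U_t=U_t'$ otherwise. The $\sigma$-field $\mathcal G$ generated by $(w,P',I,U')$ is independent of the data, and the labels are exchangeable.

Within a window of consecutive times, call a time *single* if its label is nonzero and occurs at no other time in the window.

**Lemma EC.1.** *The number $S$ of single times in a window of length $k$ satisfies*

$$\Pr\big(S<\eta k\theta(k)\big)\le Ck\,e^{-\eta k\theta(k)}.$$

**Proof.** In each model we represent the label counts as independent variables conditioned on having sum $k$. We choose them so that $k$ is a mode of the sum and the mean of the sum is at most $2k$. Markov's inequality puts mass at least $1/2$ on $\{0,\dots,4k\}$, so the conditioning event has probability at least $1/(8k+2)$. By the Chernoff bound, it then suffices to show that before conditioning $S$ dominates a binomial variable with mean at least $\eta k\theta(k)$.

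In (E), take Poisson counts with mean $k/s$. Then $S$ is binomial with mean $k\theta(k)$.

In (B), the expected number of weights equal to $1/s$ is at least $s/e$. By the bounded differences inequality, there are at least $s/4$ of them except with probability $e^{-\eta s}\le e^{-\eta k\theta(k)}$. Given such a $w$, take Poisson counts with means $kw_j$. Then $S$ dominates a binomial variable with mean at least $k\theta(k)/4$.

In (D), the counts are Dirichlet-multinomial. Take negative binomial counts with shapes $\alpha,1,\dots,1$ and common parameter $y=k/(k+s+\alpha-1)$. For their sum, the probabilities of $j+1$ and $j$ have ratio $y(s+\alpha+j)/(j+1)$. This ratio decreases in $j$ and equals one at $j=k-1$, so $k$ is a mode. The mean is $k(s+\alpha)/(s+\alpha-1)\le2k$. Finally, $S$ is binomial with mean $sy(1-y)\ge\eta k\theta(k)$. ∎

Let $m=\lceil(\log s)^2\rceil$. For $k\le t$, let $Z_t^{(k)}$ be the state reached from $z_0$ with inputs $U_{t-k+1},\dots,U_t$. Thus $Z_t^{(t)}=Z_t$. For $F\subset\{1,\dots,s\}$, let $d_F(k,k')$ be the total variation distance between the conditional distributions, given $\mathcal G$, of

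$$\big(Z_t^{(k)},(u_j)_{j\in F}\big)\qquad\text{and}\qquad\big(Z_t^{(k')},(u_j)_{j\in F}\big).$$

The next lemma is the main step. Viewed together with any few observations, the end of a long run looks like the end of a run of length $m$.

**Lemma EC.2.** *Fix an integer $\ell$. In either part of Theorem 1, $\mathrm EV(Z_t)\le C$ for $t\le n$, and*

$$\mathrm E\max_{|F|\le\ell}d_F(t,m)\le C_\ell\,e^{-\eta(\log s)^2}\qquad\text{for }m<t\le n .$$

**Proof under the hypotheses of part (i).** Here $V\equiv1$. Let $m\le k'<k\le t$ with $k'\ge k/2$, and consider the window $(t-k,t]$. Choose $\lfloor k'/\tau\rfloor$ fixed disjoint blocks of $\tau$ consecutive times in $(t-k',t]$. Let $N$ be the number of these blocks in which every time is single in the window.

At least $N-\ell$ of these blocks use no label in $F$. Call them *retained*. Condition on $\mathcal G$ and on all observations except those used by the retained blocks. This fixes $(u_j)_{j\in F}$. It also fixes the states of both runs at time $t-k'$, because the retained labels occur nowhere else in the window.

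From time $t-k'$ on, the two runs are transformed by the same sequence of Markov kernels. Each retained block acts as $K^\tau$, and every other step is a deterministic map. Each copy of $K^\tau$ contracts total variation by the factor $\rho$. Therefore

$$\max_{|F|\le\ell}d_F(k,k')\le\rho^{N-\ell}.$$

We next bound $\mathrm E\rho^N$. By exchangeability, given $S=j$ the single times form a uniform $j$-subset of the window. Let $a(j)$ be the mean of $\rho^N$ for such a subset. It is nonincreasing in $j$.

Compare this with a subset that contains each time independently with probability $y=\eta\theta(k)/2$, where $\eta$ is the constant of Lemma EC.1. By Markov's inequality, its size is at most $\eta k\theta(k)$ with probability at least $1/2$. Hence, for $j\ge\eta k\theta(k)$,

$$a(j)\le2\big(1-(1-\rho)y^\tau\big)^{\lfloor k'/\tau\rfloor}.$$

Lemma EC.1 and the inequality $k\theta(k)\ge\Lambda(k)$ now give $\mathrm E\rho^N\le Cke^{-\eta\Lambda(k)}$.

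Since $\Lambda$ is unimodal, $\Lambda(k)\ge\min\{\Lambda(m),\Lambda(n_s^-)\}\ge(\log s)^2/2$. Also $k\le n_s^-\le s^2$. Apply the bound along the sequence $k_0=t$, $k_{i+1}=\max\{\lceil k_i/2\rceil,m\}$, which reaches $m$ in $O(\log s)$ steps. The triangle inequality finishes the proof.

**Proof under the hypotheses of part (ii).** Let $\bar M=\sup M$ and $L=C_0\bar M^{1/2}/r$. Choose $\kappa>0$ so that

$$\lambda+3\kappa\bar M<1,\qquad 1+3\kappa L^4\le1/r .$$

Call time $i+1$ *stale* if $I_{i+1}\in\{0,I_1,\dots,I_i\}$. Given the labels and inputs up to time $i\le\kappa s$, this has probability at most $3\kappa$:

* In (E) it is at most $i/s$.
* In (B) it is at most $2i/s$. The draw must select either a position of the resample that was used before, or a new position whose independent uniform label has been seen.
* In (D) the labels follow a Pólya urn, and the probability is at most $(\alpha+2i)/s$.

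If the time is not stale, its input has distribution $P^c$ and is independent of the past. Thus

$$\mathrm EV(Z_{i+1})\le(\lambda+3\kappa\bar M)\,\mathrm EV(Z_i)+C_0,$$

which bounds $\mathrm EV(Z_t)$.

Let $N$ count the stale times in $(t-m,t]$. Then $\mathrm EL^{4N}\le(1+3\kappa L^4)^m\le r^{-m}$. Consider a time in $(t-m,t]$ that is not single in the window $(0,t]$. Either it is stale, or it is the first occurrence of a label whose second occurrence is a stale time in $(t-m,t]$. So all but at most $2N+\ell$ of the last $m$ times are single and have labels outside $F$.

Condition on $\mathcal G$ and on all observations except those used at these times. This fixes $Z_{t-m}$ and $(u_j)_{j\in F}$. The last $m$ steps then consist of at most $2N+\ell$ deterministic maps, separated by powers of $K$.

For a signed measure $\nu$ of total mass zero, Assumption 1(ii) gives $|\nu K^j|(W)\le C_0r^j|\nu|(W)$. A deterministic step preserves zero mass and multiplies $|\nu|(W)$ by at most $\bar M^{1/2}$. Starting from $\nu=\delta_{Z_{t-m}}-\delta_{z_0}$, we obtain

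$$\max_{|F|\le\ell}d_F(t,m)\le C_0r^mL^{2N+\ell}\ \mathrm E[W(Z_{t-m})+W(z_0)\mid\mathcal G].$$

By the Cauchy–Schwarz inequality, the mean of the right side is at most $C_\ell r^{m/2}$. ∎

**Lemma EC.3.** *Let $\bar R=R/W$. In either part of Theorem 1, $\|\bar R(Z_t)\|_p\le C_p/s$ for all $t\le n$ and all even $p\ge2$.*

**Proof.** The kernel $\tilde q_z/W(z)$ is bounded, because $M$ is. Insert (3) into (EC.3) and expand the $p$th power. This writes $\bar R(z)^p$ as a convex combination with $\mathcal G$-measurable coefficients $w_{j_1}\cdots w_{j_{2p}}$. Each term is a uniformly bounded function of $z$, of $P'$ and of at most $2p$ observations.

Let $Z'=Z_t^{(\min(m,t))}$. Lemma EC.2 with $\ell=2p$ gives

$$|\mathrm E\bar R(Z_t)^p-\mathrm E\bar R(Z')^p|\le C_pe^{-\eta(\log s)^2}\le C_ps^{-p}.$$

Let $J$ consist of $0$ and the labels used by $Z'$. Condition on $\mathcal G$ and on the observations with labels in $J$. Then $Z'$ is fixed, and the other observations are i.i.d. from $P^c$. Write $P=P^{\rm in}+P^{\rm out}$, where $P^{\rm out}=\sum_{j\notin J}w_j\delta_{u_j}$. The mass of $P^{\rm in}$ is $\beta\le(m+1)\max_jw_j$.

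We use Burkholder's inequality in the form $\|\sum_j X_j\|_p\le C_p(\sum_j\|X_j\|_p^2)^{1/2}$ for martingale differences $X_j$. The conditional $L^p$ norms of the parts of $\bar R(Z')$ are bounded as follows.

* The $P^{\rm in}\otimes P^{\rm in}$ part is at most $C\beta^2$.
* Each mixed part is a sum of independent mean-zero terms bounded by $C\beta w_j$. Its norm is at most $C_p\beta\omega$.
* The diagonal of the $P^{\rm out}\otimes P^{\rm out}$ part is at most $C\omega^2$.
* Its off-diagonal terms, grouped by the larger index $j$, are martingale differences. Given $u_j$, the $j$th difference is a sum of independent mean-zero terms, so its norm is at most $C_pw_j\omega$. The total is at most $C_p\omega^2$.

By (EC.1),

$$\|\bar R(Z')\|_p\le C_p\|\beta^2+\omega^2\|_p\le C_p\big(m^2s^{-2+1/p}+s^{-1}\big)\le C_p/s .\qquad∎$$

**Proof of Theorem 1.** In part (i), $W\equiv1$ and $H$ is bounded. By Lemma EC.3 and Burkholder's inequality, the three terms on the right of (EC.2) have $L^p$ norms at most $C_p/s$, $C/n$ and $C_p/\sqrt n$.

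In part (ii), $\mathrm E|R(Z_t)|\le\|\bar R(Z_t)\|_2(\mathrm EV(Z_t))^{1/2}\le C/s$ and $\mathrm EH(Z_t)^2\le C$. The same three bounds follow in $L^1$.

This proves the bounds for $Y_n$. Taking the conditional expectation of (EC.2) given $(D_s,P)$ removes the martingale and proves the bounds for $f_n$. ∎

## EC.3. Proof of sharpness (Theorem 2)

**Step 1: The simulator.** Let $\mathbb F_3$ be the field with three elements, and let $\mathbb Z_N$ be the integers modulo $N$. A *cell of type $N$* has state $(y,\zeta)\in\mathbb Z_N\times\mathbb F_3^\tau$. Its input is a triple $(d,A,\xi)$, where $d\in\mathbb Z_N$, $A:\mathbb Z_N\to\mathbb F_3^\tau$ is a table, and $\xi\in\mathbb F_3$. The update is

$$y'=y+d,\qquad \zeta'=\big(\langle A(y),\zeta\rangle+\xi,\ \zeta_1,\dots,\zeta_{\tau-1}\big).$$

The simulator has an infinite sequence of cells of each type $N\ge2$, all started at zero. An input lists one triple for each cell. Under $P^c$ all triples are independent and uniform.

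After $\tau$ steps under $P^c$, the coordinate $y$ of a cell is uniform. Given all the $d$ and $A$, the new $\zeta$ is a bijective function of the $\tau$ values of $\xi$. Hence $K^\tau(z,\cdot)$ is the product $\mu$ of uniform distributions, for every $z$.

Put $c(z)=1$ if, for some $N$, the cells of type $N$ with $\zeta_1=0$ have upper density greater than $1/3$. Put $c(z)=0$ otherwise. The strong law gives $\mu c=0$, which proves (i).

For (D) with $\tau=1$, let $P^0$ be obtained from $P^c$ by setting every $\xi$ to zero.

**Step 2: Patterns that force cost one.** Each input is a copy of a *letter*. In (E) and (B), the letters are the observations. In (D) we use the urn of Blackwell and MacQueen (1973). The next input copies one of $u_1,\dots,u_s,U_1,\dots,U_i$, each with weight one, or it is a new letter from $P^0$, with weight $\alpha$.

The values of the letters are independent of one another and of the *pattern*, which records the letter used at each time. Call a letter *silent* if it comes from the modified $P^0$ above. Call a time $i\le t$ *isolated* if its letter is not silent and occurs only once in $1,\dots,t$.

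Fix a pattern in which $t$ is not isolated and no $\tau$ consecutive times are isolated. We claim that $c(Z_t)=1$ almost surely given this pattern.

Let $i_1<\dots<i_k=t$ be the times that are not isolated. Their gaps are at most $\tau$. Choose nonzero $v_1,\dots,v_k\in\mathbb F_3$ whose sum over the occurrences of each repeated letter is zero. This can be done with pairs $(1,-1)$ and at most one triple $(1,1,1)$ per letter.

Consider a cell of type $N=t$, and let $X_i$ be its coordinate $\zeta_1$ at time $i$. With $e_1,\dots,e_\tau$ the standard basis, define the table

$$A^*(i_j-1)=\frac{v_{j-1}}{v_j}\,e_{i_j-i_{j-1}}\quad(2\le j\le k),\qquad A^*=0\ \text{ elsewhere}.$$

With positive probability, each of the finitely many letters used has $d=1$ and $A=A^*$ in this cell. On that event, step $i$ reads the table at $y=i-1$. Write $\xi_i$ for the value of $\xi$ used at time $i$. Then $X_{i_1}=\xi_{i_1}$ and

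$$v_jX_{i_j}=v_{j-1}X_{i_{j-1}}+v_j\xi_{i_j}\qquad(2\le j\le k).$$

Hence $v_kX_t=\sum_jv_j\xi_{i_j}=0$, because repeated letters cancel and silent letters have $\xi=0$.

For any other values of the $d$ and $A$, the variable $X_t$ is a linear form in independent uniform elements of $\mathbb F_3$. So it vanishes with probability at least $1/3$. Altogether, $\Pr(X_t=0\mid\text{pattern})>1/3$. Given the pattern, the cells of type $t$ are i.i.d., and the strong law proves the claim.

**Step 3: Such patterns are typical.** Let $\pi_j$ be the probability that $j\le\tau$ given times are all isolated. By exchangeability we may take the first $j$ times.

In (E) and (B), any $j$ distinct letters that have been drawn have total weight at least $j/s$. Thus $\pi_j\le(1-j/s)^{t-j}\le C\theta(t)^j$.

In (D), the first $j$ letters are distinct and exactly $b$ of them are new with probability at most $Cs^{-b}$. These letters then have total urn weight $2j-b$. The remaining draws avoid them with probability

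$$\prod_{i=j}^{t-1}\Big(1-\frac{2j-b}{\alpha+s+i}\Big)\le C(1+t/s)^{-(2j-b)}.$$

Summing over $b$ gives $\pi_j\le C\big(\theta(t)+(s+t)^{-1}\big)^j$. For $\tau=1$ the new letters are silent, so only $b=0$ contributes and $\pi_1\le C\theta(t)$.

In every case, Step 2 gives

$$\Pr(c(Z_t)=0)\le\pi_1+t\pi_\tau\le C\big(\theta(t)+\Lambda(t)+1/s\big).$$

For $t\ge n_s^+$ we have $\Lambda(t)\le1/\log s$ and $\theta(t)\le s^{-1/\tau}$. This proves (ii). ∎

## EC.4. Proof of the uniform expansion (Theorem 3)

All classes below are Borel-parametrized, so their suprema are universally measurable. Write $\|\cdot\|_Q$ for the $L^2(Q)$ norm and $N(\varepsilon,\mathcal Q,Q)$ for the corresponding covering number. For a class $\mathcal Q$ with envelope $F$, put

$$J(\mathcal Q)=\sup_Q\int_0^1\big(1+\log N(\varepsilon\|F\|_Q,\mathcal Q,Q)\big)\,d\varepsilon,$$

where $Q$ ranges over finitely supported distributions. The next lemma is a weighted form of the maximal inequality of Nolan and Pollard (1987).

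**Lemma EC.4.** *For a class $\mathcal Q$ of centered functions of one input or of two inputs, respectively,*

$$\Big\|\sup_{q\in\mathcal Q}\Big|\sum_{j\ge1} w_jq(u_j)\Big|\Big\|_2\le\frac{CJ(\mathcal Q)\|F\|_{P^c}}{\sqrt s},\qquad \Big\|\sup_{q\in\mathcal Q}\Big|\sum_{\substack{i,j\ge1\\ i\ne j}}w_iw_jq(u_i,u_j)\Big|\Big\|_2\le\frac{CJ(\mathcal Q)\|F\|_{P^c\otimes P^c}}s .$$

**Proof.** Condition on $w$, and consider the second bound. If $A$ is a uniform random subset of $\{1,\dots,s\}$, then $\sum_{i\ne j}=4\,\mathrm E_A\sum_{i\in A,\,j\notin A}$. By Jensen's inequality it suffices to treat a fixed $A$.

The two subsamples are independent and $q$ is centered, so we may symmetrize in each of them in turn. This produces the Rademacher chaos

$$\sum_{i\in A,\,j\notin A}\epsilon_i\epsilon_jw_iw_jq(u_i,u_j).$$

Given the data, its $L^2$ metric is a multiple of $\|\cdot\|_Q$, where $Q$ gives $(u_i,u_j)$ mass proportional to $w_i^2w_j^2$. For a Rademacher chaos of order two, the $L^2$ norm of the supremum of the increments is at most a constant times the integral of the logarithm of the covering number in this metric (de la Peña and Giné 1999, Section 5.1). The conditional $L^2$ norm of the supremum is therefore at most

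$$CJ(\mathcal Q)\Big(\sum_{i\in A,\,j\notin A}w_i^2w_j^2F(u_i,u_j)^2\Big)^{1/2}.$$

Integrate over the data and $w$, and use (EC.1). The first bound follows in the same way from one symmetrization and Dudley's inequality. ∎

**Step 1: Complexity of $T$ steps.** Let $\varphi_T(x,z,v_1,\dots,v_T)$ be the state reached from $z$ with inputs $v_1,\dots,v_T$. Let $\mathcal F_T$ be the class of functions $c(x,\varphi_T(x,z,\cdot))/W(z)$, indexed by $(x,z)$. It has envelope $F_T=C_0\prod_{i\le T}M(v_i)^{1/2}$. We claim that, for every distribution $Q$ with $\|F_T\|_Q<\infty$ and every $0<\varepsilon\le1$,

$$\log N(\varepsilon\|F_T\|_Q,\mathcal F_T,Q)\le CT^2\log(2/\varepsilon). \tag{EC.4}$$

Under Assumption 3(a) we use the Karpinski–Macintyre bound (Anthony and Bartlett 1999, Theorem 8.14). It states that a family of sets with $k$ real parameters has VC dimension $O(k^2t^2)$ if membership can be decided in $t$ of the listed operations. The test $\gamma\,c(x,\varphi_T(x,z,v))>y$ has parameters $(x,z,\gamma)$ and takes $O(T)$ operations. So the subgraphs of $\mathcal F_T$ have VC dimension $O(T^2)$.

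A class whose subgraphs have VC dimension $k\ge1$ satisfies $\log N(\varepsilon\|F\|_Q,\cdot,Q)\le Ck\log(2/\varepsilon)$ for every $Q$ (van der Vaart and Wellner 1996, Theorem 2.6.7). This gives (EC.4).

Under Assumption 3(b), the members of $\mathcal F_T$ are $C^T$-Lipschitz in the bounded parameter $(x,z)$, uniformly in the inputs. This again gives (EC.4).

**Step 2: The remainder is uniformly small.** Let $\Xi=\sup_{x,z}|R(z)|/W(z)$. We show that $\|\Xi\|_2\le C/s$.

Expand both copies of $G$ in (EC.3). This gives $q_z=\sum_{a,b\ge0}q_z^{ab}$, where

$$q^{ab}_z(u,v)=\big((K^a-\mu_x)[(K^bc-f)(\varphi(\cdot,v))]\big)(\varphi(z,u)).$$

Put $T=a+b+2$. By Assumption 1, the class $\mathcal Q_{ab}=\{\tilde q_z^{ab}/W(z)\}$, indexed by $(x,z)$, has envelope $Cr^TF_2$.

Up to a function of $v$ alone, $q_z^{ab}(u,v)/W(z)$ is a member of $\mathcal F_T$ with input $1$ set to $u$, input $a+2$ set to $v$, and the other inputs integrated under $P^c$. Centering removes the function of $v$. So each member of $\mathcal Q_{ab}$ is a signed sum of four partial integrals of a member of $\mathcal F_T$.

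Given a finitely supported distribution $Q$ of $(u,v)$, let $Q'$ be the average of the four corresponding distributions of $T$ inputs. By Jensen's inequality, $Q$-distances in $\mathcal Q_{ab}$ are at most four times $Q'$-distances in $\mathcal F_T$. Since $M\ge1$, we also have $\|F_T\|_{Q'}\le(P^cM)^{T/2}\|F_2\|_Q$. Applying (EC.4) with $\varepsilon C^{-T}$ in place of $\varepsilon$ gives $J(\mathcal Q_{ab})\le CT^3$.

By Lemma EC.4, the off-diagonal terms of (EC.3) contribute at most

$$\frac Cs\sum_{a,b\ge0}(a+b+2)^3r^{a+b}\le\frac Cs$$

to $\|\Xi\|_2$. The diagonal terms and the terms involving $P'$ are bounded by

$$C\sum_{j\ge1}w_j^2M(u_j)+Cw_0\,(P'\sqrt M)(P\sqrt M).$$

This has $L^2$ norm at most $C/s$. Here we use the moment bounds on $w$, the independence in (3), and $\mathrm E[P'M^2]+\mathrm E[PM^2]\le C$.

**Step 3: Stability of the resampled chain.** The functions $u\mapsto V(\varphi(x,z,u))/V(z)$ have envelope $M$. As in Step 1, their subgraphs have finite VC dimension. Lemma EC.4 applied to their centered versions gives

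$$\mathrm E\sup_{x,z}\frac{|\Delta V(z)|}{V(z)}\le\frac C{\sqrt s},$$

since the $P'$ term contributes $O(1/s)$. Let $\mathcal E$ be the event that this supremum is at most $(1-\lambda)/2$. Then $\Pr(\mathcal E)\ge1-C/\sqrt s$. On $\mathcal E$ we have $K_PV\le\frac{1+\lambda}2V+C_0$ for all $x$. Since $PM\ge1$, it follows that

$$\sup_{x,t}\mathrm E[V(Z_t)\mid D_s,P]\le C\,PM. \tag{EC.5}$$

Under (5), the bound (EC.5) holds without any restriction to $\mathcal E$.

Now take the conditional expectation of (EC.2). Whenever (EC.5) holds,

$$|f_n(x,P)-f(x)-P\psi_x|\le C(PM)^{1/2}\,\Xi+C\,PM/n$$

for all $x$ and all finite $n$, and hence also for $n=\infty$. Put $\Gamma=C(PM)^{1/2}s\,\Xi+C\,PM$. Step 2 and the Cauchy–Schwarz inequality give $\mathrm E\Gamma\le C$.

Keeping the martingale term in (EC.2) shows in the same way that, on $\mathcal E$,

$$\mathrm E\big[\,|Y_n-f-P\psi_x|\ \big|\ D_s,P\big]\le C\Gamma\big(s^{-1}+n^{-1/2}\big). \tag{EC.6}$$

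**Step 4: The influence functions.** We have $\psi_x(v)=\sum_{b\ge0}\mu_x[(K^bc-f)(\varphi(\cdot,v))]$. By Assumption 1, this is within $Cr^T\sqrt{M(v)}$ of

$$\sum_{b<T}\big(K^T[(K^bc)(\varphi(\cdot,v))]\big)(z_0)-Tf(x).$$

The $b$th summand is $W(z_0)$ times a partial integral of a member of $\mathcal F_{T+b+1}$. The last term is a constant of size at most $CT$.

Take $T$ of order $\log(2/\varepsilon)$. Using (EC.4) as in Step 2, cover each term to accuracy of order $\varepsilon\|\sqrt M\|_Q/T$. This gives

$$\log N\big(\varepsilon\|\sqrt M\|_Q,\{\psi_x\},Q\big)\le C\log^4(2/\varepsilon).$$

A suitably measurable class with a square-integrable envelope and a finite uniform entropy integral is Donsker (van der Vaart and Wellner 1996, Theorem 2.5.2). Lemma EC.4 gives $\mathrm E\sup_x|\hat P\psi_x|\le C/\sqrt s$. ∎

## EC.5. Proofs of the corollaries

**Proof of Corollary 1.** Theorem 1 or Theorem 3 gives

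$$f_n(x,P)=f(x)+P\psi_x+o_p(s^{-1/2}).$$

If $n/s\to\infty$, the same holds for $Y_n(x)$, by Theorem 1 or (EC.6). Part (i) is then the ordinary central limit theorem.

By Markov's inequality, the remainder is also negligible conditionally on $D_s$, in probability. Given the data, $\sqrt s\,(P-\hat P)\psi_x$ is asymptotically $N(0,\sigma^2(x))$ for multinomial weights and for $\mathrm{Dirichlet}(1,\dots,1)$ weights (Præstgaard and Wellner 1993). In (D), removing $w_0P'$ and renormalizing gives the latter weights, and it changes $P\psi_x$ by $O_p(1/s)$. This proves (ii).

When $\sigma(x)>0$, the limiting distribution function is continuous and strictly increasing, so the conditional quantiles converge. Together with $\sqrt s\,\hat P\psi_x\leadsto N(0,\sigma^2(x))$, this gives (iii). ∎

**Proof of Corollary 2.** The conditional mean $\mathrm E[P\psi_x\mid D_s]$ equals $\hat P\psi_x$ in (E) and (B). In (D) it equals $(s\hat P\psi_x+\alpha P^0\psi_x)/(s+\alpha)$. Since $|\psi_x|\le C\sqrt M$, it differs from $\hat P\psi_x$ by at most $Cs^{-1}\hat P\sqrt M$, uniformly in $x$.

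In (i), Theorem 1 and Jensen's inequality give

$$\mathrm E\max_{x\in\mathcal X_s}|g_n(x)-f(x)-\hat P\psi_x|\le C_p|\mathcal X_s|^{1/p}(s^{-1}+n^{-1}).$$

This is $o(s^{-1/2})$ when $p$ is large enough. The $\psi_x$ are uniformly bounded, so Hoeffding's inequality gives $\mathrm E\max_{\mathcal X_s}|\hat P\psi_x|\le C\sqrt{\log(2|\mathcal X_s|)/s}$. The optimality gap is at most $2\max_{\mathcal X_s}|g_n-f|$, which proves (i).

In (ii), Theorem 3 with $\Pr(\mathcal E)=1$ gives

$$\mathrm E\sup_x|g_n(x)-f(x)-\hat P\psi_x|\le C(s^{-1}+n^{-1})=o(s^{-1/2}).$$

Weak convergence follows from the Donsker property. The optimality gap is at most $2\sup_x|g_n-f|+1/s$, whose mean is at most $C/\sqrt s$.

In (iii), the gap tends to zero in probability, so $x_s\to_px^*$. Asymptotic equicontinuity of the empirical process then gives $\hat P\psi_{x_s}=\hat P\psi_{x^*}+o_p(s^{-1/2})$. Therefore

$$f(x^*)+\hat P\psi_{x^*}+o_p(s^{-1/2})\le g_n(x_s)\le g_n(x^*)+\frac1s=f(x^*)+\hat P\psi_{x^*}+o_p(s^{-1/2}).$$

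The central limit theorem for $\hat P\psi_{x^*}$ completes the proof. ∎
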